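# The Resolution Limit of Arithmetic-Mean μP: A Critical Depth and a Learning-Rate Floor for Zero-Padded CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic-Mean μP (AM-μP) assigns a depth-$L$ convolutional network the learning rate $\eta^\star\propto L^{-3/2}$. Zero padding of a feature map of side $N$ has been reported to change this rate by a relative amount $O(1/N)$. We determine how far the law extends for infinitely wide ReLU networks with kernels of side 3, global average pooling and unit-norm pixels, in dimension $d\in\{1,2\}$. The boundary correction can be as large as $\sqrt{L\log L}/N$, and we compute its constant for constant images. The law holds below the critical depth $L_c=3N^2/(32\log N)$ and fails above it. Between $L_c$ and $2L_c$ the learning rate *increases* by a factor $N^{d/2+o(1)}$, although the forward variance is preserved at almost every pixel. It then keeps the same order until depth $N^2$ and grows exponentially afterwards. Its minimum over all depths is $\Theta(N^{-3}\log^{3/2}N)$.

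## 1 Introduction

A depth–learning-rate law is useful only over the range of depths where it holds. Zhang et al. (2025) derive the law $\eta^\star\propto L^{-3/2}$ for circularly padded CNNs. Their Theorem 2 extends it to zero padding, with a uniform correction proportional to the fraction of boundary pixels. They conclude that it suffices for the feature map to be much larger than the kernel. This paper finds the resolution that is needed and describes the learning rate when it is unavailable.

**The network-wide budget.** Let $S_\ell$ be the mean squared first-order change of the layer-$\ell$ pre-activations after one gradient step. AM-μP defines $\eta^\star$ by

$$\bar S:=\frac1L\sum_{\ell=1}^L S_\ell=1.$$

**The boundary layer.** Two scales govern the answer:

$$b_\ell:=\sqrt{\tfrac43\,\ell\log\ell},\qquad L_c:=\frac{3N^2}{32\log N}.$$

At depth $\ell$, pixels within distance $b_\ell$ of the border stop contributing coherently to the gradient. At depth $L_c$ this boundary layer fills the feature map, since $b_{L_c}\sim N/2$.

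**Main results.** With $t=L/L_c$, we prove

$$\eta^\star=\begin{cases}\Theta(L^{-3/2}),&t\le 1-\varepsilon,\\ L_c^{-3/2}\,N^{d(1-1/t)+o(1)},&1\le t\le2,\\ \Theta(L_c^{-3/2}N^{d/2}),&t\ge2+\varepsilon,\ L\le N^2.\end{cases}$$

We also determine $\eta^\star$ up to constants for all $L>N^2$. For constant images below $L_c$, we obtain the exact prefactor.

**Implications.** Suppose a rate is calibrated at depth $L_c/2$ and transferred to depth $3L_c$. The $-3/2$ rule divides it by $6^{3/2}$, whereas the AM-μP budget multiplies it by $\Theta(N^{d/2})$. Both depths are $o(N^2)$, so the average activation variance gives no warning.

**Contributions.**

- **A sharp range of validity.** The law holds up to depth $L_c$, and the constant $3/32$ cannot be increased.
- **The rate beyond that range.** The depth exponent moves continuously from $-3/2$ to $-5/4$ in 1D and to $-1$ in 2D.
- **A lower bound at every depth.** We prove $\eta^\star\ge cN^{-3}\log^{3/2}N$, and this order is attained.
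- **The exact boundary correction.** For constant images we compute it both for a pooled head and for independent labels at each pixel.

**Organization.** Section 2 discusses earlier work. Section 3 defines the model and states the theorems, and Section 4 specializes them to images. The appendices contain all proofs.

## 2 Related Work

### 2.1 Depth Dependence of Maximal-Update Rates

Yang and Hu (2021) introduced μP. Jelassi et al. (2023) found the exponent $-3/2$ for ReLU MLPs, and Chizat and Netrapalli (2024) related it to the angle between feature updates and the backward pass. Chen et al. (2024) proposed rules for convolutions and general graphs.

The closest works are Zhang et al. (2025) and its sequel, Wu et al. (2026, Proposition 1). The sequel states the same boundary correction, explicitly for linearized updates and global average pooling. The argument of Zhang et al. estimates the boundary error of a single layer and carries it into the final formula. Our results quantify how this error accumulates.

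### 2.2 Wide CNNs and Boundary Effects

We use the arc-cosine formulas of Cho and Saul (2009) and the convolutional tangent kernel of Arora et al. (2019). Hayou et al. (2019) showed that angles in a critical ReLU MLP decay as $1/\ell$. Xiao et al. (2020) studied pooling at large depth and fixed resolution.

Border artifacts were analyzed by Jacot et al. (2019) and documented by Alsallakh et al. (2021). The random-walk description of stacked convolutions, with its $\sqrt L$ length scale, appears in Luo et al. (2016). The boundary layer found here is wider by a factor of order $\sqrt{\log L}$, because the budget depends on correlations between pixels.

Our upper bound on angles adapts the barrier method of Keller (1957) and Osserman (1957) to a discrete recursion.

## 3 Methods

### 3.1 Structural Assumptions

Let $d\in\{1,2\}$, $\Lambda=\{1,\dots,N\}^d$, $\mathcal K=\{-1,0,1\}^d$ and $k=3^d$. An input $(x(p))_{p\in\Lambda}$ is *admissible* if its pixels are unit vectors with nonnegative inner products. It is *constant* if all its pixels also coincide. Unit norms make the padding the only source of spatial variation in the variance.

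The network has $n$ channels and activation $\phi(z)=\sqrt2\max(z,0)$. With $h_0=\sqrt n\,x$, and $h_\ell=0$ outside $\Lambda$,

$$z_\ell(p)=k^{-1/2}\sum_{\Delta\in\mathcal K}W_\ell[\Delta]\,h_{\ell-1}(p+\Delta),\qquad h_\ell=\phi(z_\ell),\qquad f(p)=n^{-1/2}v^\top h_L(p).$$

All entries of $W_\ell[\Delta]$ and $v$ are independent $\mathcal N(0,1/n)$ variables, trained at a common rate $\eta$. This is μP with He fan-in initialization, with the fixed factor $2/k$ moved into the forward pass.

Write $\operatorname{avg}$ for an average over pixels. We consider two heads.

- **Pooled head (the default).** The loss is $\frac12(\operatorname{avg}_p f(p)-y)^2$ with $y=\pm1$. The experiments of Zhang et al. use global pooling.
- **Dense head.** The loss is $\frac12\operatorname{avg}_p(f(p)-y(p))^2$, with independent uniform signs $y(p)$. Their derivation uses independent labels at each position.

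### 3.2 Preliminaries: The Update Budget

As in the earlier work, $\Delta z_\ell$ is the derivative of $z_\ell$ in the direction of the parameter update. We set

$$S_\ell=\lim_{n\to\infty}\operatorname{avg}_p\|\Delta z_\ell(p)\|^2/n,$$

averaged over the labels for the dense head. Then $\bar S=\eta^2\mathcal B$ for a deterministic $\mathcal B$, and $\eta^\star=\mathcal B^{-1/2}$. We write $\eta^\star_{\rm circ}$ for the rate under circular padding.

The channel limit is always taken first. The constants $c,C>0$ may change between occurrences and may depend on fixed parameters such as $\varepsilon$. They never depend on $N$, $L$ or the input.

### 3.3 The Critical Depth

Put $\lambda=\big(\frac13+\frac23\cos\frac{\pi}{N+1}\big)^d$, so that $1-\lambda=\Theta(N^{-2})$.

**Theorem 1 (Depth scaling under zero padding).** *Fix $\varepsilon\in(0,1)$. As $N\to\infty$, the following hold uniformly over admissible inputs.*

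*(i) If $2\le L\le(1-\varepsilon)L_c$, then $\eta^\star=\Theta(L^{-3/2})$.*

*(ii) If $L/L_c\to t\in[1,2]$, then*

$$\eta^\star=L^{-\frac32+\frac d2\left(1-\frac1t\right)+o(1)}.$$

*(iii) Uniformly over all $L\ge(2+\varepsilon)L_c$,*

$$\eta^\star=\Theta\Big(L_c^{-3/2}\,N^{d/2}\,\max\{1,\sqrt L/N\}\,\lambda^{-L/2}\Big).$$

*Implication.* The resolution threshold for the $-3/2$ law is $N\sim\frac4{\sqrt3}\sqrt{L\log L}$. The proof is in Appendix D.

### 3.4 The Exact Boundary Correction

**Theorem 2 (Prefactor for constant images).** *Let the input be constant and put $\sigma=2b_L/N$. As $L\to\infty$, uniformly over all $N$ with $\sigma\le2$,*

$$(\eta^\star_{\rm circ}/\eta^\star)^2=\Psi(\sigma)+o(\sigma),$$

*where, for the two heads,*

$$\Psi_{\rm pool}(\sigma)=12(1-\sigma)_+^{2d}\int_0^1\alpha^2(1-\alpha)(1-\sigma\sqrt\alpha)_+^{d}\,d\alpha,$$

$$\Psi_{\rm dense}(\sigma)=12\int_0^1\alpha^2(1-\alpha)(1-\sigma\sqrt\alpha)_+^{2d}\,d\alpha .$$

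*In particular, if $\sigma\to0$, the pooled head satisfies*

$$\boxed{\ \frac{\eta^\star}{\eta^\star_{\rm circ}}=1+\Big(\frac{116\,d}{21\sqrt3}+o(1)\Big)\frac{\sqrt{L\log L}}{N}\ }$$

*and the dense head satisfies the same formula with $64$ in place of $116$.*

*Implication.* The constant in any $O(1/N)$ boundary correction must grow at least as $\sqrt{L\log L}$. Finite-width and batch corrections cannot absorb this term: the width is infinite, and repeating the example in a batch leaves the mean gradient unchanged.

**Corollary (Learning-rate floor).** *For admissible inputs,*

$$\min_{L\ge2}\eta^\star=\Theta\big(N^{-3}\log^{3/2}N\big).$$

*For constant inputs, the minimum is asymptotic to*

$$\Big(\tfrac16\max_{0\le\sigma\le1}\sigma^6\Psi_{\rm pool}(\sigma)\Big)^{-1/2}L_c^{-3/2}.$$

Both results are proved in Appendix E.

**The mechanism.** The following heuristic explains the scale $b_\ell$. At distance $D$ from the border, the variance profile has slope about $\ell^{-1/2}e^{-3D^2/(4\ell)}$. Two pixels with different slopes weight the shared filter taps differently. At each layer, this adds the squared difference of slopes to the squared angle $\theta^2$ between their features, while ReLU removes an amount of order $\theta^3$. Gradient correlations decay at a rate of order $\theta$, so they survive $\ell$ layers only if $\theta\lesssim1/\ell$. Balancing these effects gives $D\approx b_\ell$.

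## 4 Worked Example: Square Images

For $3\times3$ kernels and $\sigma\le1$, the pooled prefactor is the polynomial

$$\Psi_{\rm pool}(\sigma)=(1-\sigma)^4\big(1-\tfrac{32}{21}\sigma+\tfrac35\sigma^2\big).$$

Theorem 1 gives the following rates, up to factors $N^{o(1)}$.

| Depth | $L_c/2$ | $L_c$ | $\frac43L_c$ | $2L_c$ | $N^2$ |
|---|---|---|---|---|---|
| $L^{-3/2}$ rule | $N^{-3}$ | $N^{-3}$ | $N^{-3}$ | $N^{-3}$ | $N^{-3}$ |
| AM-μP rate | $N^{-3}$ | $N^{-3}$ | $N^{-5/2}$ | $N^{-2}$ | $N^{-2}$ |

The scales $L_c$ and $N^2$ differ only by a logarithm, so convergence may be slow. The table should not be read as a numerical prediction at small resolutions.

## 5 Conclusion

Under zero padding, the AM-μP rate follows the $-3/2$ law only up to a depth set by the resolution. It is not monotone in depth, and it never falls below order $N^{-3}\log^{3/2}N$. The law first fails through a loss of gradient correlation between pixels, which precedes any substantial loss of variance.

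**Outlook.** These results concern the first-order update at initialization and infinite width. They do not identify the best rate for a full training run. Larger kernels would need a substitute for the concavity identity (6), which uses nearest-neighbor steps.

## Reproducibility Statement

No result relies on experiments or numerical computation. Besides standard inequalities and the arc-cosine formulas, the proofs use the Tensor Programs master theorem, the hitting time theorem and a local limit theorem. Each is stated where it is used.

## Appendix A. An Exact Formula for the Budget

All functions of pixels, or of pairs of pixels, are extended by zero outside $\Lambda$. Distances use the maximum norm. For $p,q\in\Lambda$, set

$$\mathcal AF(p,q)=k^{-1}\sum_{\Delta\in\mathcal K}F(p+\Delta,q+\Delta).$$

In the channel limit, a coordinate of $z_\ell$ is a centered Gaussian field with covariance

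$$\Sigma_1=\mathcal A\big(\langle x(\cdot),x(\cdot)\rangle\big),\qquad \Sigma_{\ell+1}=\mathcal A\big(\mathbb E[\phi(z_\ell(\cdot))\phi(z_\ell(\cdot))]\big).$$

Let $X_m$ be the random walk from $0$ with uniform steps in $\mathcal K$. The variance $U_\ell(p):=\Sigma_\ell(p,p)$ is the probability that $p+X_m\in\Lambda$ for all $m\le\ell$. We put $U_0=\mathbf 1_\Lambda$.

Let $\theta_\ell(p,q)\in[0,\pi/2]$ be the arccosine of the correlation of $z_\ell(p)$ and $z_\ell(q)$. Define

$$\chi_\ell(p,q)=\mathbb E[\phi'(z_\ell(p))\phi'(z_\ell(q))]=1-\theta_\ell(p,q)/\pi,$$

$$\omega_\ell(p,q,q')=2\,\mathbb P\big(z_\ell(p),z_\ell(q),z_\ell(q')>0\big).$$

A union bound gives

$$1-\frac{\theta_\ell(p,q)+\theta_\ell(p,q')}{\pi}\le\omega_\ell(p,q,q')\le\chi_\ell(q,q').\tag{1}$$

The tangent and backward kernels are

$$\Theta_1=\Sigma_1,\qquad \Theta_{\ell+1}=\Sigma_{\ell+1}+\mathcal A(\chi_\ell\Theta_\ell),\qquad \Pi_\ell=\mathcal A(\chi_{\ell+1}\Pi_{\ell+1}),$$

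with entrywise products. The terminal value is $\Pi_L\equiv1$ for the pooled head and $\Pi_L(q,q')=\mathbf 1\{q=q'\}$ for the dense head. Finally, put

$$V_j(p)=\operatorname{avg}_{q,q'}\Theta_j(p,q)\,\Theta_j(p,q')\,\chi_j(q,q')\,\Pi_j(q,q').$$

Define $V_j^+(p)\le V_j(p)$ by replacing $\chi_j(q,q')$ with $\omega_j(p,q,q')$.

**Lemma 1 (Budget formula).**

$$\mathcal B=\frac1L\sum_{j=1}^L\operatorname{avg}_p\Big[V_j(p)+2V_j^+(p)\sum_{i=1}^{L-j}U_i(p)\Big].\tag{2}$$

*Proof.* We use the master theorem of Yang (2020, Theorem 2.10 and Remark 2.12). It covers fixed computations built from Gaussian vectors, independent $n\times n$ matrices with $\mathcal N(0,1/n)$ entries, their transposes, and polynomially bounded coordinatewise maps. Coordinate averages of polynomially bounded functions converge almost surely to expectations, computed by these rules:

- A product $Wa$ becomes $\widehat{Wa}+\sum_b b\,\mathbb E[\partial a/\partial\widehat{W^\top b}]$, summed over earlier products $W^\top b$. The same holds with $W$ and $W^\top$ exchanged.
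- The hatted variables are centered and jointly Gaussian, with $\mathbb E[\widehat{Wa}\,\widehat{Wa'}]=\mathbb E[aa']$. The families for different matrices are independent of each other and of the initial vectors. Here $W$ and $W^\top$ count as different.
- Expected derivatives of nonsmooth maps are defined by Gaussian integration by parts.

Fix the labels, with $y(p)\equiv y$ for the pooled head. Since $f(p)\to0$, the update direction is asymptotically the gradient of $F=\operatorname{avg}_p y(p)f(p)$. A dot denotes differentiation along $\nabla F$.

Write $g_\ell(p)=nN^d\,\partial F/\partial z_\ell(p)=\phi'(z_\ell(p))\beta_\ell(p)$, where

$$\beta_L(p)=y(p)\sqrt n\,v,\qquad \beta_\ell(p)=k^{-1/2}\sum_\Delta W_{\ell+1}[\Delta]^\top g_{\ell+1}(p-\Delta).$$

By downward induction, the limiting $\beta_\ell$ is a centered Gaussian field independent of $z_\ell$. Its correction term vanishes because $g_{\ell+1}$ is linear in the independent centered field $\beta_{\ell+1}$. Its covariance obeys the recursion for $\Pi_\ell$, with terminal value $y(q)y(q')$.

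We claim that, in the limit,

$$\dot z_\ell(p)=\operatorname{avg}_q\Theta_\ell(p,q)g_\ell(q)+\xi_\ell(p),$$

where $\xi_\ell$ is centered Gaussian and independent of $(z_\ell,\beta_\ell)$, and $\xi_1=0$. The weight derivative is

$$\dot W_\ell[\Delta]=k^{-1/2}\operatorname{avg}_q g_\ell(q)h_{\ell-1}(q+\Delta)^\top/n.$$

It contributes $\operatorname{avg}_q\Sigma_\ell(p,q)g_\ell(q)$ to $\dot z_\ell(p)$. The empirical inner products enter only as coefficients of linear combinations, so they may be replaced by their limits.

The other contribution is $k^{-1/2}\sum_\Delta W_\ell[\Delta]\dot h_{\ell-1}(p+\Delta)$. By the induction hypothesis, its correction term is

$$\operatorname{avg}_q\mathcal A(\chi_{\ell-1}\Theta_{\ell-1})(p,q)\,g_\ell(q).$$

Call its Gaussian part $\xi_\ell(p)$. This is independent of $\beta_\ell$, which belongs to another family. It is uncorrelated with $z_\ell$, hence independent of it, because $\dot h_{\ell-1}$ has mean zero given $z_{\ell-1}$. The claim follows.

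Consequently $\mathbb E\dot z_\ell(p)^2=V_\ell(p)+\operatorname{Var}\xi_\ell(p)$, and

$$\operatorname{Var}\xi_{\ell+1}=P\big(2V_\ell^++\operatorname{Var}\xi_\ell\big),$$

where $P$ is the transition matrix of the walk killed outside $\Lambda$. This matrix is symmetric, and $P^i\mathbf 1=U_i$. Summing over pixels and layers gives (2). The formula is linear in $\Pi_L$, so it can be averaged over the labels. ∎

Unrolling the recursions gives, for the pooled head,

$$\Pi_j(p,q)=\mathbb E\prod_{i=1}^{L-j}\chi_{j+i}(p+X_i,q+X_i),\tag{3}$$

and, for both heads,

$$\Theta_j(p,q)=\sum_{m=0}^{j-1}\mathbb E\Big[\Sigma_{j-m}(p+X_m,q+X_m)\prod_{i=1}^m\chi_{j-i}(p+X_i,q+X_i)\Big].\tag{4}$$

In particular, $0\le\Theta_j\le j$, $0\le\Pi_j\le1$ and $\Pi_j(q,q)=U_{L-j}(q)$. Hence

$$\mathcal B\le\mathcal B_0:=\frac1L\sum_{j=1}^Lj^2\big(1+2(L-j)\big)\sim\frac{L^3}6.\tag{5}$$

Lemma 1 also holds for circular padding, with indices modulo $N$. For a constant input, it then gives exactly $\mathcal B_0$ for the pooled head and $N^{-d}\mathcal B_0$ for the dense head.

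## Appendix B. The Variance Profile

We have $U_\ell(p)=\prod_i u_\ell(p_i)$, where $u_\ell(x)=\mathbb P_x(\tau>\ell)$ and $\tau$ is the exit time of the one-dimensional walk from $\{1,\dots,N\}$. Put

$$D(x)=\min(x,N+1-x),\qquad D(p)=\min_iD(p_i),\qquad w_\ell(x)=\frac{\mathbb P_x(\tau=\ell+1)}{u_\ell(x)}.$$

The recursion for $u_\ell$ reads

$$u_\ell(x-1)-2u_\ell(x)+u_\ell(x+1)=-3\,\mathbb P_x(\tau=\ell+1).\tag{6}$$

Thus $u_\ell$ is concave on $\{0,\dots,N+1\}$. We also use Kolmogorov's inequality in the form

$$\mathbb P\big(\max_{m\le\ell}|X_m|>R\big)\le 2\ell/R^2.\tag{7}$$

**Lemma 2 (Walk estimates).**

*(a) $1-u_\ell(x)\le2e^{-3D(x)^2/(4\ell)}$.*

*(b) $U_\ell\le C\lambda^\ell$ everywhere, and $U_\ell(p)\ge c\lambda^\ell$ if $D(p)\ge0.4N$.*

*(c) If $\ell$ is large and $N+1\le\ell^{3/5}$, then $\mathbb P_x(\tau=\ell)\le CN\ell^{-3/2}e^{-3D(x)^2/(4\ell)}$.*

*(d) If $\ell$ is large, $N\ge b_{\ell+1}$ and $D(x)\le\ell^{3/5}$, then $w_\ell(x)\ge c\,\ell^{-1}e^{-3D(x)^2/(4\ell)}$.*

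*(e) $\min_xw_\ell(x)$ is nondecreasing in $\ell$.*

*Proof.* It suffices to work in one dimension. Part (a) follows from Doob's inequality and $(1+2\cosh s)/3\le e^{s^2/3}$.

For (b), the top eigenvector of $P$ is $\sin(\pi x/(N+1))\le1$, which gives the lower bound. The upper bound is trivial for $\ell\le N^2$. For larger $\ell$,

$$u_\ell(x)\le\|P^{N^2}\delta_x\|_2\,\lambda^{\ell-N^2}\sqrt N,\qquad \|P^{N^2}\delta_x\|_2^2\le\max_a\mathbb P(X_{N^2}=a)\le C/N.$$

For (c) and (d) we use two standard results. By the hitting time theorem (van der Hofstad and Keane, 2008), the walk from $a>0$ first reaches $0$ at time $\ell$ with probability

$$F_\ell(a)=\frac a\ell\,\mathbb P(X_\ell=a).$$

By the local limit theorem (Lawler and Limic, 2010, Theorem 2.3.11), uniformly for $|a|\le\ell^{3/5}$,

$$\mathbb P(X_\ell=a)\sim\sqrt{3/(4\pi\ell)}\,e^{-3a^2/(4\ell)}.$$

Put $M=N+1$, and assume by symmetry that $x\le M/2$. Then

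$$F_\ell(x)-F_\ell(2M-x)\le\mathbb P_x(\tau=\ell)\le F_\ell(x)+F_\ell(M-x).$$

The left inequality follows by reflecting a path up to its first visit to $M$. The right inequality proves (c).

If $N\ge b_\ell$, the exponential bound used in (a) gives

$$F_\ell(2M-x)\le e^{-3(2M-x)^2/(4\ell)}\le\ell^{-2}e^{-3x^2/(4\ell)}.$$

So $\mathbb P_x(\tau=\ell)\ge cx\ell^{-3/2}e^{-3x^2/(4\ell)}$ when $x\le\ell^{3/5}$. Apply this at time $\ell+1$ and divide by $u_\ell(x)\le\sum_{m>\ell}F_m(x)\le Cx/\sqrt\ell$. This proves (d).

For (e), applying $P$ preserves any pointwise inequality $u_{\ell+1}\le(1-w)u_\ell$. ∎

## Appendix C. Angles Between Pixels

### C.1 The Angle Recursion

Let $e_\ell=1-\cos\theta_\ell$, which is comparable to $\theta_\ell^2$. For $e=1-\cos\theta\in[0,1]$, define

$$G(e)=e-(\sin\theta-\theta\cos\theta)/\pi.$$

The arc-cosine formula says that $\phi$ maps correlation $1-e$ to normalized inner product $1-G(e)$. Since $G'(e)=1-\theta/\pi$, the function $G$ is increasing and concave, and

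$$e-Ce^{3/2}\le G(e)\le e-ce^{3/2}.$$

Define probability vectors on $\mathcal K$, and their squared Hellinger distance, by

$$\nu_\ell(p,\Delta)=\frac{U_\ell(p+\Delta)}{kU_{\ell+1}(p)},\qquad H_\ell(p,q)=1-\sum_\Delta\sqrt{\nu_\ell(p,\Delta)\nu_\ell(q,\Delta)}.$$

Normalizing the covariance recursion gives, for $\ell\ge1$,

$$e_{\ell+1}(p,q)=H_\ell(p,q)+\sum_\Delta\sqrt{\nu_\ell(p,\Delta)\nu_\ell(q,\Delta)}\;G\big(e_\ell(p+\Delta,q+\Delta)\big).\tag{8}$$

For a constant input, $e_1=H_0$.

**Lemma 3 (The source term).** *Let $\varrho^\pm(x)=u_\ell(x\pm1)/u_\ell(x)$. If $p_i<q_i$, then*

$$H_\ell(p,q)\ge c\min\Big\{1,\sum_{p_i<x\le q_i}w_\ell(x)\Big\}^2.\tag{9}$$

*If $u_\ell\ge1/2$ at all coordinates of $p,q$ and at their neighbors, then*

$$H_\ell(p,q)\le C\sum_{i,\pm}\big(\varrho^\pm(p_i)-\varrho^\pm(q_i)\big)^2.\tag{10}$$

*Proof.* The measure $\nu_\ell(p,\cdot)$ is a product. Its $i$-th factor is proportional to $(\varrho^-(p_i),1,\varrho^+(p_i))$. Under the hypothesis of (10), these probabilities are bounded below, so their square roots are Lipschitz in $\varrho^\pm$. Subadditivity of squared Hellinger distance over products gives (10).

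For (9), concavity of $u_\ell$ shows that the middle probability in each factor is at least $1/3$. Total variation distance is at most $\sqrt{2H_\ell}$, so

$$|\varrho^+(p_i)-\varrho^+(q_i)|\le C\sqrt{H_\ell(p,q)}.$$

By (6) and the AM–GM inequality, for $2\le x\le N$,

$$\frac{\varrho^+(x)}{\varrho^+(x-1)}=\frac{u_\ell(x+1)u_\ell(x-1)}{u_\ell(x)^2}\le\big(1-\tfrac32w_\ell(x)\big)^2\le e^{-3w_\ell(x)}.$$

Concavity also gives $\varrho^+(p_i)\ge1/2$, since $p_i<N$. Multiplying over $p_i<x\le q_i$ proves (9). ∎

### C.2 Two Comparison Principles

Recursion (8) preserves the offset between the two pixels. In this subsection, fix an offset $r$ and a number $h\in(0,1]$. We regard $e_j$, $\theta_j$ and $H_j$ as functions of $p$, evaluated at $(p,p+r)$.

**Lemma 4 (Lower bound).** *Let $T=\lceil h^{-1/3}\rceil<\ell$. Suppose that one of the following holds for all $\ell-T\le j<\ell$:*

*(a) $H_j\ge h$ at every pair with offset $r$;*

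*(b) $H_j(p)\ge h$ and $U_j(p),U_j(p+r)\ge1/2$ whenever $|p-p_0|\le4\sqrt T$.*

*Then $\theta_\ell(p_0)\ge ch^{1/3}$.*

*Proof.* Put $m=c_0h^{2/3}$, $\tilde e=\min(e,m)$ and $a=C\sqrt m$, so that $G(e)\ge(1-a)\tilde e$. Choose $c_0$ small enough that $m,a\le1/2$ and $am\le h/2$.

Let $\mathbb E'$ average over one step whose probabilities are the weights in (8), divided by $1-H_j$. Wherever $H_j\ge h$,

$$e_{j+1}\ge H_j+(1-H_j)(1-a)\mathbb E'\tilde e_j\ge am+(1-a)\mathbb E'\tilde e_j.$$

The right side is at most $m$. Hence $m-\tilde e_{j+1}\le(1-a)\mathbb E'(m-\tilde e_j)$.

Run this chain from layer $\ell$ for $T$ steps, stopping if it leaves the region in the hypothesis. This gives

$$\tilde e_\ell(p_0)\ge m\big(1-(1-a)^T\big)\,\mathbb P'(\text{no exit})\ge cm\,\mathbb P'(\text{no exit}).$$

In case (a), the probability is $1$. In case (b), the product of the weights along a path telescopes. Each path that stays in the box therefore has probability at least $k^{-T}/2$. By (7), $\mathbb P'(\text{no exit})\ge1/4$. ∎

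**Lemma 5 (Interior upper bound).** *Let $R\ge1$ be an integer. Suppose that $p,p+r\in\Lambda$ and $H_j(p)\le h$ for all $|p-p_0|\le R$ and $0\le j<\ell$. Suppose also that $U_\ell(p_0),U_\ell(p_0+r)\ge1/2$. Then*

$$\theta_j(p_0)\le C\big(h^{1/3}+R^{-2}+j^{-1}\big)\qquad(1\le j\le\ell).$$

*For a constant input, the term $j^{-1}$ can be omitted.*

*Proof.* Put $\hat e_j(p)=\sqrt{U_j(p)U_j(p+r)}\,e_j(p)\le1$. Concavity gives $aG(e)\le G(ae)$ for $a\in[0,1]$. So (8) implies $\hat e_{j+1}\le h+\mathcal AG(\hat e_j)$ in the box. Define

$$Z_j(p)=h^{2/3}+j^{-2}+\sum_{i,\pm}\big(R+1\pm(p-p_0)_i\big)^{-4},$$

omitting $j^{-2}$ for a constant input. We show by induction that $\hat e_j\le AZ_j$ in the box, for a large constant $A$.

This holds on the faces of the box, where $Z_j\ge1$. It holds at $j=1$, because either $Z_1\ge1$ or $\hat e_1\le H_0\le h$.

Let $p$ be an interior point and write $Z=Z_{j+1}(p)$. We may assume $AZ<1$. Each $Z_j(p+\Delta)$ lies between $Z/16$ and $16Z$. Taylor's formula, applied to each summand, gives

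$$h+\mathcal AZ_j(p)\le Z+CZ^{3/2}.$$

After decreasing $c$, we have $G(\min(s,1))\le s-cs^{3/2}$ on $[0,16]$. Therefore

$$\hat e_{j+1}(p)\le AZ+\big(CA-cA^{3/2}\big)Z^{3/2}\le AZ$$

for large $A$. Evaluating at $p_0$ completes the proof. ∎

### C.3 The Core and the Boundary Layer

Statements about $\Pi_j$ in this subsection refer to the pooled head.

**Lemma 6 (Core).** *Fix $\varepsilon>0$ and let $\ell$ be large. Suppose $D:=\min(D(p),D(q))\ge(1+\varepsilon)b_\ell$.*

*(a) For a constant input and $j\le\ell$, we have $\theta_j(p,q)\le C/D^2$ and $\Theta_j(p,q)\ge j(1-C\ell/D^2)$. If $\ell=L$, then also $\Pi_j(p,q)\ge1-CL/D^2$.*

*(b) For an admissible input and $\ell/4\le j\le\ell$, we have $\theta_j(p,q)\le C/\ell$ and $\Theta_j(p,q)\ge c\ell$. If $\ell=L$, then also $\Pi_j(p,q)\ge c$.*

*Proof.* Choose $a>0$ with $(1-3a)(1+\varepsilon)>1$, and put $R=\lfloor aD\rfloor$. For $j\le\ell$ and $D(x)\ge(1-3a)D$, Lemma 2(a) gives

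$$1-u_j(x)\le2\ell^{-(1-3a)^2D^2/b_\ell^2}\le D^{-2}.$$

By concavity, each first difference of $u_j$ lies between the slopes of the two adjacent chords of length $R$. It is thus $O(D^{-3})$ within distance $R$ of the coordinates of $p$ and $q$. By (10), Lemma 5 applies with $h=CD^{-6}$. It gives $\theta_j(p,q)\le C(D^{-2}+j^{-1})$, without the last term for a constant input.

Apply this bound with $\varepsilon/2$ in place of $\varepsilon$. It then holds for all common shifts of $(p,q)$ by at most $a'D$, where $a'>0$ is small. By (7), the walk stays within that distance for $\ell$ steps with probability at least $1-C\ell/D^2$. At all these shifts, $U_j\ge1-C/D^2$.

Substitution in (3) and (4) proves (a). For (b), note that $\ell/D^2\to0$, and keep only the terms $m\le j/2$ in (4). Every factor $\chi$ that occurs is then at least $1-C/\ell$. ∎

**Lemma 7 (Boundary layer).** *Fix $\varepsilon\in(0,1/2)$, and let $\ell\to\infty$ with $N\ge b_\ell$. Suppose $D(p),D(q)\ge\varepsilon b_\ell$. Suppose also that, for some coordinate $i$,*

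$$D(p_i)\le(1-\varepsilon)b_\ell,\qquad |p_i-q_i|\ge\sqrt\ell.$$

*Then $\Theta_\ell(p,q)=o(\ell)$. If $\ell=L$, then $\Pi_j(p,q)=o(1)$ for $j\le(1-\varepsilon)L$. Both estimates are uniform.*

*Proof.* Put $M=\lceil\ell^{1-\varepsilon/3}\rceil$. Consider layers $\ell-2M\le j<\ell$ and common shifts of $(p,q)$ by at most $2\sqrt\ell$.

The sum in (9) contains $\lfloor\sqrt\ell\rfloor$ sites with $D(x)\le(1-\varepsilon)b_\ell+3\sqrt\ell$. At each of them, Lemma 2(d) gives $w_j(x)\ge\ell^{-1-(1-\varepsilon)^2-o(1)}$. Hence $H_j\ge\ell^{-3+2\varepsilon}$. The variances at the shifted pixels are at least $1/2$ by Lemma 2(a).

Lemma 4(b) now gives $\theta_j\ge c\ell^{-1+2\varepsilon/3}$ for $\ell-M\le j\le\ell$, at all shifts by at most $\sqrt\ell$. By (7), the expected product of $M$ such factors $\chi_j$ along the walk is at most

$$2M/\ell+\exp(-c\ell^{\varepsilon/3})=o(1).$$

Thus (4) gives $\Theta_\ell(p,q)\le M+o(\ell)$. When $\ell=L$, (3) gives $\Pi_{L-M}(p,q)=o(1)$.

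For earlier layers, use $\Pi_j\le\mathcal A^{L-M-j}\Pi_{L-M}$. With probability $1-o(1)$ the walk moves by less than $\varepsilon b_L/2$. The shifted pair then satisfies the hypotheses with $\varepsilon/2$, which completes the proof. ∎

## Appendix D. Proof of Theorem 1

### D.1 Lower Bounds on the Budget

Every term in (2) is nonnegative, so we may restrict all sums.

**Part (i).** Let $L$ be large. A fixed positive fraction of the pixels satisfy $D(p)\ge(1+\varepsilon')b_L$, for some $\varepsilon'>0$. Restrict $p,q,q'$ to these pixels and $j$ to $[L/4,L/2]$. Lemma 6(b), (1) and (7) give $\mathcal B\ge cL^3$.

For bounded $L\ge2$, we have $\Theta_L\ge\Sigma_L\ge1/\pi$ at pixels with $D>L$, and $\chi_L\ge1/2$. The term $V_L$ then gives $\mathcal B\ge c$. Together with (5), this proves (i).

**An estimate for early layers.** Let $Q=\{p:D(p)\ge0.4N\}$, and suppose $L\ge\frac34L_c$. For $\ell=\lfloor L_c/2\rfloor$ we have $b_\ell\sim N/\sqrt8$, so Lemma 6(b) applies on $Q$. For $p\in Q$ and $L_c/4\le j\le L_c/2$, it gives

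$$V_j^+(p)\ge cL_c^2N^{-2d}\sum_{q,q'\in Q}\Pi_j(q,q').\tag{11}$$

**Part (iii).** Keep only $q=q'$ in (11). On $Q$, Lemma 2(b) gives $\Pi_j(q,q)\ge c\lambda^L$ and $\sum_{i=1}^{L-j}U_i(p)\ge c\min(L,N^2)$. Therefore

$$\mathcal B\ge c\,\lambda^L\min(1,N^2/L)\,L_c^3N^{-d}.\tag{12}$$

**Part (ii).** Fix a small $\delta>0$, and consider sites with $D(x)\ge(\frac12-\delta)N$. Use Lemma 2(a) for $j\le L_c/4$ and Lemma 2(c) for larger $j$. For all $j\le L$, they give

$$\mathbb P_x(\tau=j)\le a,\qquad a=N^{-2-2(1-2\delta)^2/t+o(1)}.$$

By (6), the second differences of $u_j$, for $j<L$, are $O(a)$ on this interval. By symmetry about its center, the first differences are $O(Na)$. Since $N^2a\le1$ and $u_j\ge1/2$ there, the ratios $\varrho^\pm$ are $Ca$-Lipschitz.

Put $r_0=a^{-1}N^{-3}=o(N)$. By (10), pairs in this central region with offset $|r|\le r_0$ have $H_j\le CN^{-6}$. Apply Lemma 5 with $R=\lfloor\delta N/4\rfloor$. It gives $\theta_i(q,q+r)\le C/L$ for $L_c/4\le i\le L$ and all $q$ within $\delta N/2$ of the center.

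Since $L=o(N^2)$, (3) and (7) give $\Pi_j(q,q+r)\ge c$ for $j\ge L_c/4$ and all $q$ within $\delta N/4$ of the center. There are at least $cN^dr_0^d$ such pairs. By (11) and (2), $\mathcal B\ge cL^3(r_0/N)^d$. Letting $\delta\downarrow0$ gives

$$\mathcal B\ge L^3N^{-2d(1-1/t)-o(1)}.\tag{13}$$

### D.2 Upper Bounds on the Budget

**Reduction to offsets.** For $|r|<N$, let $\bar\chi_j(r)=\max_p\chi_j(p,p+r)$. Define

$$\bar\Theta_j(r)=\sum_{m=1}^j\prod_{i=m}^{j-1}\bar\chi_i(r),\qquad \bar\Pi_j(r)=\prod_{i=j+1}^L\bar\chi_i(r),$$

$$I_j=N^{-d}\sum_r\bar\Theta_j(r)^2,\qquad J_j=N^{-d}\sum_r\bar\Pi_j(r).$$

By (3), (4) and Lemma 2(b),

$$\Theta_j(p,p+r)\le C\lambda^j\bar\Theta_j(r),\qquad \Pi_j(q,q+r)\le C\lambda^{L-j}\bar\Pi_j(r).$$

Cauchy–Schwarz gives $V_j\le C\lambda^{L+j}I_jJ_j$. Hence

$$\mathcal B\le\frac{C\lambda^L}{L}\sum_{j=1}^L\lambda^j\min(L-j+1,N^2)\,I_jJ_j.\tag{14}$$

**Short and long offsets.** Fix $s\in(1,3]$ and $\delta\in(0,2-2/s)$, and assume $L\ge(s+3\delta)L_c$. Put

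$$\rho=N^{2/s-1},\qquad T_r=N^2(\rho/|r|)^{2/3}\quad(r\neq0).$$

Call $r$ *short* if $|r|\le\rho N^\delta$, and *long* otherwise. Let $\kappa N^d$ be the number of short offsets. Then

$$(\rho/N)^d\le\kappa\le N^{-c}.$$

Apply Lemma 2(d) at layer $\lceil sL_c\rceil$, followed by Lemma 2(e). This gives $w_j(x)\ge N^{-2-2/s}$ for all $x$ and all $j\ge sL_c$. By (9), $H_j\ge cT_r^{-3}$ at every pair with offset $r\ne0$.

For long $r$, we have $1\le T_r\le N^{2-2\delta/3}$. Lemma 4(a) therefore gives

$$\bar\chi_j(r)\le e^{-c/T_r}\qquad\text{for }j\ge(s+\delta)L_c.$$

Set $j_0=(s+2\delta)L_c$. The quantity $e^{-c\delta L_c/T_r}$ is smaller than every power of $N$. So, for long $r$,

$$\bar\Pi_j(r)\le N^{-10}\quad(j<j_0),$$

$$\bar\Theta_j(r)\le CT_r,\qquad \bar\Pi_j(r)\le e^{-c(L-j)/T_r}\quad(j\ge j_0).$$

The sum of $|r|^{-4/3}$ over long offsets is $O(\rho^{-1/3})$ for $d=1$ and $O(N^{2/3})$ for $d=2$. In both cases,

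$$N^{-d}\sum_{r\text{ long}}T_r^2\le CN^4(\rho/N)^{2d/3}\le CN^4\kappa^{2/3}.\tag{15}$$

**Early layers.** For $j<j_0$, we have $I_j\le CL_c^2$ and $J_j\le2\kappa$. These layers contribute at most $C\min(L,N^2)L_c^3\kappa$ to the sum in (14).

**Late layers.** For short offsets use $\bar\Theta_j\le j$ and $\bar\Pi_j\le1$. For long offsets use (15). Since $\lambda^{j/2}j^2\le CN^4$ and $\sum_j\lambda^{j/2}\le CN^2$,

$$\max_{j\ge j_0}\lambda^{j/2}I_j\le CN^4\kappa^{2/3},\qquad \sum_{j\ge j_0}\lambda^{j/2}\min(L-j+1,N^2)\,J_j\le CN^4\kappa^{2/3}.$$

These layers thus contribute at most $CN^8\kappa^{4/3}$. This is $o(L_c^4\kappa)$, because $\kappa\le N^{-c}$. Combining the two ranges gives

$$\mathcal B\le C\lambda^L\min(1,N^2/L)\,L_c^3\,\kappa.\tag{16}$$

**Choice of parameters.** For (iii), take $s=2+\varepsilon/2$ and $\delta$ small. Only $r=0$ is then short, so $\kappa=N^{-d}$ and (16) matches (12).

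For (ii) with $t>1$, take $s\in(1,t)$, so that $\kappa\le CN^{d(2/s-2+\delta)}$. Letting $\delta\downarrow0$ and $s\uparrow t$ shows that (16) matches (13). For $t=1$, use (5). Finally, $N=L^{1/2+o(1)}$ in this range, which gives the stated exponent.

This completes the proof of Theorem 1. ∎

## Appendix E. Proofs of Theorem 2 and the Corollary

**A weighted average.** Consider the pooled head. By (2) and (5), the ratio $\mathcal B/\mathcal B_0$ is a weighted mean of $\operatorname{avg}_{p,q,q'}Y_{j,i}$ over $1\le j\le L$ and $0\le i\le L-j$, where

$$Y_{j,i}=U_i(p)\,\frac{\Theta_j(p,q)}j\,\frac{\Theta_j(p,q')}j\,\omega_j(p,q,q')\,\Pi_j(q,q')\in[0,1].$$

For $i=0$, replace $\omega_j$ by $\chi_j(q,q')$. The weights are proportional to $j^2$ for $i=0$ and to $2j^2$ otherwise. Under these weights, the law of $j/L$ converges to the density $12\alpha^2(1-\alpha)$.

Fix a small $\varepsilon>0$. Lemma 6(a), with $\ell=L$ and pixels at distance at least $2b_L$, gives $1-\operatorname{avg}Y_{j,i}=O(\sigma)$ for all $j,i$. Here we use (1), (7) and the bound

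$$\operatorname{avg}_p\frac{L}{D(p)^2}\mathbf 1\{D(p)\ge b\}\le\frac{CL}{Nb},\tag{17}$$

whose right side is $o(\sigma)$ whenever $b\ge cb_L$. Layers outside $[\varepsilon L,(1-\varepsilon)L]$ therefore contribute $O(\varepsilon\sigma)$ to $1-\mathcal B/\mathcal B_0$. In this proof, the constants in $O(\varepsilon\sigma)$ are absolute.

**Classifying triples.** Fix $j\in[\varepsilon L,(1-\varepsilon)L]$. Discard a triple $(p,q,q')$ in either of the following cases.

- One of its pixels has $D$ within $\varepsilon b_L$ of $0$, $b_j$ or $b_L$. Such triples form a fraction $O(\varepsilon\sigma)$.
- One pixel has a coordinate within $b_L$ of the border, and another pixel is within $\sqrt L$ of it in that coordinate. Such triples form a fraction $O(\sigma\sqrt L/N)=o(\sigma)$.

Call a triple *coherent* if $D(p)>b_j$ and $D(q),D(q')>b_L$.

On a retained coherent triple, Lemma 6(a), (1) and (7) give

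$$1-Y_{j,i}\le CL\big/\min\{D(p),D(q),D(q')\}^2.$$

By (17), the total error from these triples is $o(\sigma)$.

The noncoherent triples form a fraction $O(\sigma)$. On each retained one, Lemma 7 gives $\Theta_j(p,q)=o(j)$ or $\Pi_j(q,q')=o(1)$. Their total contribution is also $o(\sigma)$.

Now count the coherent triples, using $2b_j/N=\sigma\sqrt{j/L}\,(1+o(1))$ and $1/N=o(\sigma)$. We obtain

$$\operatorname{avg}Y_{j,i}=(1-\sigma)_+^{2d}\big(1-\sigma\sqrt{j/L}\big)_+^d+O(\varepsilon\sigma)+o(\sigma).$$

**Passing to the integral.** The functions

$$\alpha\mapsto\sigma^{-1}\Big[1-(1-\sigma)_+^{2d}(1-\sigma\sqrt\alpha)_+^d\Big],\qquad 0<\sigma\le2,$$

are uniformly bounded and equicontinuous. Replacing the weighted mean by the integral thus costs $o(\sigma)$. Letting $\varepsilon\downarrow0$ gives $\mathcal B/\mathcal B_0=\Psi_{\rm pool}(\sigma)+o(\sigma)$.

**Dense head.** Here $\Pi_j(q,q')=U_{L-j}(q)\mathbf 1\{q=q'\}$, and the circular budget is $N^{-d}\mathcal B_0$. Repeat the argument for pairs $(p,q)$, with $q'=q$, and call a pair coherent if $D(p),D(q)>b_j$. For coherent pairs, (7) controls $U_{L-j}(q)$. For the other retained pairs, Lemma 7 gives $\Theta_j(p,q)=o(j)$. The coherent fraction is $(1-\sigma\sqrt{j/L})_+^{2d}+o(\sigma)$, which yields $\Psi_{\rm dense}$.

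**Expansion at zero.** Since $12\int_0^1\alpha^{5/2}(1-\alpha)\,d\alpha=16/21$,

$$\Psi_{\rm pool}=1-\tfrac{58d}{21}\sigma+O(\sigma^2),\qquad \Psi_{\rm dense}=1-\tfrac{32d}{21}\sigma+O(\sigma^2).$$

Taking the power $-1/2$ and substituting $\sigma=\frac4{\sqrt3}\sqrt{L\log L}/N$ completes the proof of Theorem 2. ∎

**Proof of the Corollary.** For $L\le3L_c$, (5) gives $\mathcal B\le CL_c^3$. For $L\ge3L_c$, Theorem 1(iii) gives $\mathcal B\le CL_c^3N^{-d}$. At $L=\lfloor L_c/2\rfloor$, Theorem 1(i) gives $\mathcal B\ge cL_c^3$. Hence $\max_L\mathcal B=\Theta(L_c^3)$.

For a constant input, depths $L\le\delta L_c$ have $\mathcal B=O(\delta^3L_c^3)$. On the range $\delta L_c\le L\le3L_c$, we have $\sigma^2\sim L/L_c$ uniformly. There Theorem 2 gives

$$\mathcal B/L_c^3=\tfrac16\sigma^6\Psi_{\rm pool}(\sigma)+o(1).$$

Maximizing over $L$ and letting $\delta\downarrow0$ gives the stated constant. ∎
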